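\documentclass{scrartcl}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{enumerate,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf{1}}

\title{On exact criteria for linear convergence of iterated Bregman projections and of the alternating algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{\textsf{Abstract.}} Bargetz and Medjic proved that linear Bregman regularity of two subspaces is sufficient for linear convergence of the iterated Bregman projections. We give necessary and sufficient conditions for linear convergence with uniform constants, for any finite number of subspaces, in a class of Banach spaces containing the $L_p$-spaces and the Schatten classes. In general spaces of power type the extension to three subspaces is false. In $\ell_p^d$ with $p\neq2$, and in $L_p$ under a finiteness assumption, every orbit converges either linearly or with the exact order $n^{-1/|p-2|}$. A condition from linear algebra decides whether the second case occurs, and it classifies the linear Bregman regular families in $\ell_p^d$. By duality we obtain the corresponding criteria for the alternating algorithm.
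\end{abstract}

\section{Introduction}

Let $Y$ be a uniformly convex and uniformly smooth Banach space and let $V_1,\dots,V_k$ be closed subspaces with metric projections $P_{V_1},\dots,P_{V_k}$. The \emph{alternating algorithm} searches for the best approximation from the closure of $V_1+\dots+V_k$ by iterating
\[
 (I-P_{V_k})\cdots(I-P_{V_1}).
\]
In Hilbert spaces it always converges, by the classical theorems of J.~von~Neumann and I.~Halperin. There the convergence is linear if the sum of the subspaces is closed and arbitrarily slow otherwise, see e.g.~\cite{BGM}. For general $Y$, convergence for closed sums was proved by F.~Deutsch~\cite{Deutsch} for $k=2$ and by A.~Pinkus~\cite{Pinkus} for all $k$. Pinkus also asked for the rate.

C.~Bargetz and E.~Medjic approached this question in~\cite{BM}. They used a decomposition theorem of Y.~Alber~\cite{Alber} to turn the algorithm into an iteration of Bregman projections in $X=Y^*$. With the notation recalled in Section~2, their main result reads as follows.

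\begin{theorem}[{Theorem~4.6 in~\cite{BM}}]\label{thm:BM}
Let $X$ be $\rho$-convex and $\sigma$-smooth, let $\sigma\le p\le\rho$, and let $M_1,M_2$ be closed subspaces such that, for some $\kappa>0$,
\begin{equation}\label{eq:BM}
 D_p(M_1\cap M_2,x)\le\kappa\max\{D_p(M_1,x),D_p(M_2,x)\}\qquad(x\in X).
\end{equation}
Then the alternating Bregman projections of any $x\in X$ converge linearly to the Bregman projection of $x$ onto $M_1\cap M_2$.
\end{theorem}

In~\cite{BM}, condition~\eqref{eq:BM} is verified for closed sums in spaces which are $2$-convex and $2$-smooth, and it is decided for two examples in dimension three. This leaves open whether it is necessary, which subspaces satisfy it, what happens when it fails, and whether more than two subspaces can be allowed.

Related sufficient conditions and upper bounds come from optimisation. X.-C.~Tai and J.~Xu~\cite{TaiXu} and J.~Park~\cite{Park} proved polynomial upper bounds for subspace correction methods, and J.~W.~Both~\cite{Both} gave rates for alternating minimisation in Banach spaces. V.~Kostic and S.~Salzo~\cite{KS} studied linear convergence of greedy and random Bregman projections in finite dimensions by means of the Hessian of the conjugate function. Closest to our approach, Y.-J.~Lee and J.~Park~\cite{LeePark} derived asymptotic linear convergence of an additive Schwarz method for the $p$-Laplacian from decompositions which are stable with respect to the Bregman distance. For Euclidean projections, the necessity of regularity conditions was studied by D.~R.~Luke, M.~Teboulle and N.~H.~Thao~\cite{LTT}.

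Our aim is to replace Theorem~\ref{thm:BM} by exact criteria. The first main result, Theorem~\ref{thm:main}, concerns any finite family of closed subspaces of a space whose Bregman distance is symmetric up to a constant. It shows that three properties are equivalent: linear decay of the Bregman distance with uniform constants, linear Bregman regularity, and the existence of stable decompositions. This holds globally, for a prescribed limit, and along a single orbit. The assumption on the space cannot be replaced by power type assumptions, since Theorem~\ref{thm:BM} is false for three subspaces (Example~\ref{ex:three}).

The second main result, Theorem~\ref{thm:dichotomy}, concerns subspaces of $L_p$ of finite codimension if $p<2$ and of finite dimension if $p>2$. Every orbit converges either linearly or with the exact order $n^{-1/|p-2|}$, and we determine the limits at which the slow rate occurs. For all families in $\ell_p^d$ it follows that regularity is equivalent to linear convergence of every orbit, and to finitely many rank conditions (Corollary~\ref{cor:finite}). We do not claim this dichotomy without the finiteness assumption.

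In Section~5 we transfer the results to the alternating algorithm. In particular, we answer the question of Pinkus for finite-dimensional subspaces of $L_s$, $s>2$, and for all subspaces of $\ell_s^d$. The local form of the criteria matters here. For nonzero finite-dimensional spaces of polynomials in $L_s[0,1]$, $s>2$, with trivial intersection, the hypothesis of~\cite{BM} never holds, whereas our criterion always gives linear convergence.

\section{Preliminaries and Notation}

All spaces are real. Throughout, $X$ is uniformly convex and uniformly smooth, $1<p<\infty$ and $\frac1p+\frac1s=1$. The duality mapping $j_p\colon X\to X^*$ is the derivative of $\frac1p\|\cdot\|^p$. It is a homeomorphism whose inverse is the duality mapping $j_s$ of $X^*$. The \emph{Bregman distance} is
\[
 D_p(x,y)=\tfrac1p\|x\|^p-\tfrac1p\|y\|^p-\langle j_py,x-y\rangle ,
\]
and $D_s$ denotes the corresponding distance on $X^*$. For $y,h\in X^*$ we put
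\[
 \Phi_y(h)=D_s(y+h,y).
\]
This is a convex function of $h$ which vanishes only at $0$. For a closed subspace $N\subset X$, the \emph{Bregman projection} $\Pi_Nx$ is the minimiser of $D_p(\cdot,x)$ on $N$, and $D_p(N,x)=D_p(\Pi_Nx,x)$.

A space is \emph{$\rho$-convex} if its modulus of convexity is at least $c\varepsilon^\rho$, and \emph{$\sigma$-smooth}, where $\sigma>1$, if its modulus of smoothness is at most $C\tau^\sigma$. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ for $f\lesssim g\lesssim f$. A sequence converges \emph{linearly} to $z$ if $\|x_n-z\|\lesssim q^n$ for some $q\in(0,1)$. The following standard facts are collected in Section~2 of~\cite{BM}.

\begin{proposition}\label{prop:facts}
Let $x,y,z\in X$ and let $N\subset X$ be a closed subspace.
\begin{enumerate}[(i)]
\item $D_p(x,z)=D_p(x,y)+D_p(y,z)+\langle j_py-j_pz,x-y\rangle$.
\item $D_p(x,y)=D_s(j_py,j_px)$.
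\item $z=\Pi_Nx$ if and only if $z\in N$ and $j_px-j_pz\in N^\perp$.
\item $D_p(z,x)=D_p(z,\Pi_Nx)+D_p(N,x)$ if $z\in N$.
\item On bounded sets, $D_p(x,y)\gtrsim\|x-y\|^\rho$ if $X$ is $\rho$-convex and $p\le\rho$, and $D_p(x,y)\lesssim\|x-y\|^\sigma$ if $X$ is $\sigma$-smooth and $\sigma\le p$.
\end{enumerate}
\end{proposition}

\begin{definition}
We call $D_p$ \emph{quasi-symmetric} if there is a $\gamma\ge1$ such that $D_p(x,y)\le\gamma D_p(y,x)$ for all $x,y\in X$.
\end{definition}

This property passes to subspaces and, by Proposition~\ref{prop:facts}(ii), it holds for $D_p$ if and only if it holds for $D_s$. On the real line, homogeneity and Taylor's formula give $D_s(a+b,a)\asymp(|a|+|b|)^{s-2}b^2$. Hence, for $X=L_p(\mu)$,
\begin{equation}\label{eq:Lp}
 \Phi_y(h)\asymp\int(|y|+|h|)^{s-2}h^2\,\mathrm d\mu
\end{equation}
with constants depending only on $p$, and $D_p$ is quasi-symmetric. This is well known, see~\cite{Kindermann,LeePark}.

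More examples come from the work of M.~Ganichev and N.~J.~Kalton~\cite{GK}. Let $\varphi_x$ denote the norming functional of $x\ne0$. The space $X$ has \emph{property~$(\Gamma)$} if there is a $c\in(0,1]$ such that $\|x+y\|\ge\|x\|+c\,\varphi_{x+y}(y)$ whenever $\varphi_x(y)=0$. By~\cite{GK}, subspaces of quotients of $L_q$ and the Schatten classes $S_q$ have this property for $1<q<\infty$. The next lemma is essentially contained in~\cite{GK}.

\begin{lemma}
If $X$ has property $(\Gamma)$, then $D_p$ is quasi-symmetric for every $p\in(1,\infty)$.
\end{lemma}

\begin{proof}
For unit vectors $u,v$ put $\xi=\varphi_u(v)$ and $\zeta=\varphi_v(u)$. If $\xi>0$, property $(\Gamma)$ with $x=\xi u$ and $y=v-\xi u$ gives $1-\xi\ge c(1-\xi\zeta)\ge\frac c2(1-\zeta)$. If $\xi\le0$, the inequality $1-\xi\ge\frac c2(1-\zeta)$ is trivial. By symmetry, $1-\xi\asymp1-\zeta$. For $a,b\ge0$ we have
\[
 D_p(av,bu)=D_p(a,b)+ab^{p-1}(1-\xi),\qquad D_p(bu,av)=D_p(b,a)+ba^{p-1}(1-\zeta),
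\]
where the first terms are Bregman distances on $\mathbb R$. If $b/2\le a\le2b$, these expressions are comparable term by term. Otherwise both are comparable to $\max\{a,b\}^p$.
\end{proof}

We need some consequences of quasi-symmetry. Estimates of this kind are known from the theory of convex functions with the engulfing property, see~\cite{CP,FM}. We include the proof.

\begin{lemma}\label{lem:qs}
Let $D_p$ be quasi-symmetric and put $\alpha=1+1/\gamma$ and $\beta=1+\gamma$. There is a constant $C$, depending only on $\gamma$, such that the following hold for $h,u,w,y\in X^*$.
\begin{enumerate}[(i)]
\item $\lambda^\alpha\Phi_y(h)\le\Phi_y(\lambda h)\le\lambda^\beta\Phi_y(h)$ for $\lambda\ge1$.
\item $\Phi_y(-h)\le C\Phi_y(h)$.
\item $D_s(u,w)\le C(D_s(u,y)+D_s(y,w))$.
\item $\Phi_y(h)\le C(\Phi_w(h)+D_s(y,w))$.
\item $D_s(y,w)\gtrsim\|y-w\|^\beta$ on every bounded set.
\end{enumerate}
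The same assertions hold for $D_p$ on $X$.
\end{lemma}

\begin{proof}
The function $g(t)=\Phi_y(th)$ satisfies $tg'(t)=D_s(y+th,y)+D_s(y,y+th)$. Thus $\alpha g(t)\le tg'(t)\le\beta g(t)$, and integration gives~(i).

For (ii), put $w=y-h$ and $B=D_s(y,w)$, so that $\langle j_sy-j_sw,h\rangle\le\beta B$. For $\lambda\ge2$, assertion~(i) and Proposition~\ref{prop:facts}(i) give
\[
 \lambda^\alpha B\le\Phi_w(\lambda h)\le\Phi_y((\lambda-1)h)+B+(\lambda-1)\beta B\le\lambda^\beta\Phi_y(h)+\lambda\beta B.
\]
Choose $\lambda$ with $\lambda^\alpha\ge\lambda\beta+1$. Then $\Phi_y(-h)\le\gamma B\le\gamma\lambda^\beta\Phi_y(h)$.

By Proposition~\ref{prop:facts}(i),
\[
 D_s(u,w)+D_s(2y-u,w)=\Phi_y(u-y)+\Phi_y(y-u)+2D_s(y,w),
\]
so (iii) follows from (ii). Next, (iii) gives $\Phi_y(h)\lesssim\Phi_w(y-w+h)+D_s(y,w)$. By convexity and (i), the first term is at most $2^{\beta-1}(D_s(y,w)+\Phi_w(h))$. This proves (iv).

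Given $R$, choose $L\ge2R$ such that $\Phi_w(h)\ge1$ for $\|w\|\le R$ and $\|h\|=L$, which is possible as $s>1$. Then (i) yields $\Phi_w(h)\ge(\|h\|/L)^\beta$ for $\|h\|\le L$, and hence~(v). Finally, the roles of $X$ and $X^*$ can be exchanged.
\end{proof}

From now on, $M_1,\dots,M_k$ are closed subspaces of $X$, and
\[
 M=\bigcap_{i=1}^kM_i,\qquad V_i=M_i^\perp,\qquad V=M^\perp=\overline{V_1+\dots+V_k},\qquad E(x)=D_p(M,x).
\]
The \emph{fibre} of $z\in M$ is the set $\{x\colon\Pi_Mx=z\}=j_s(j_pz+V)$.

\begin{lemma}\label{lem:dual}
Let $x\in X$, $z=\Pi_Mx$, $y=j_px$, $r=j_pz$ and $h=y-r\in V$.
\begin{enumerate}[(i)]
\item $s\Phi_r(v)=\|r+v\|^s-\|r\|^s$ for $v\in V$, and $E(x)=\Phi_r(h)\le\langle h,x\rangle$.
\item $\Pi_M\Pi_{M_i}x=z$, and $j_p\Pi_{M_i}x$ is the element of least norm in $y+V_i$.
\item $D_p(M_i,x)=E(x)-E(\Pi_{M_i}x)\ge\langle v,x\rangle-\Phi_y(-v)$ for all $v\in V_i$.
\end{enumerate}
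\end{lemma}

\begin{proof}
The first identity in (i) holds because $V$ annihilates $j_sr=z$. The second is Proposition~\ref{prop:facts}(ii), and the inequality follows from the convexity of $\frac1s\|\cdot\|^s$.

By Proposition~\ref{prop:facts}(iii), the point $j_p\Pi_{M_i}x$ lies in $y+V_i\subset r+V$. The derivative of $\frac1s\|\cdot\|^s$ at this point is $\Pi_{M_i}x$, which annihilates $V_i$. This proves~(ii).

The identity in (iii) is now Proposition~\ref{prop:facts}(iv). By (i) and (ii), its right-hand side is at least $\frac1s\|y\|^s-\frac1s\|y-v\|^s=\langle v,x\rangle-\Phi_y(-v)$.
\end{proof}

\section{Bregman regularity properties of finite families of subspaces}

\begin{definition}
Let $S\subset X$. The family $(M_i)$ is \emph{linear Bregman regular on $S$} if there is a $\kappa>0$ such that
\[
 E(x)\le\kappa\max_iD_p(M_i,x)\qquad(x\in S).
\]
It \emph{splits stably on $S$} if there is a $K>0$ such that for every $x\in S$, with $r=j_p\Pi_Mx$, there are $v_i\in V_i$ satisfying
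\[
 j_px-r=v_1+\dots+v_k\qquad\text{and}\qquad\sum_i\Phi_r(v_i)\le K\,\Phi_r(v_1+\dots+v_k).
\]
\end{definition}

For $k=2$ and $S=X$ the first property is~\eqref{eq:BM}. The second property and the next proof adapt the stable decompositions of~\cite{LeePark}.

\begin{proposition}\label{prop:split}
Let $D_p$ be quasi-symmetric. If $(M_i)$ splits stably on $S$, then it is linear Bregman regular on $S$.
\end{proposition}

\begin{proof}
Let $x\in S$, $y=j_px$ and $0<\tau\le1$. By Lemma~\ref{lem:qs}(i), (ii) and (iv), we have $\Phi_y(-\tau v_i)\le C^2\tau^\alpha(\Phi_r(v_i)+E(x))$. Hence Lemma~\ref{lem:dual} gives
\[
 \tau E(x)\le\sum_i\langle\tau v_i,x\rangle\le\sum_iD_p(M_i,x)+C^2\tau^\alpha(K+k)E(x).
\]
Since $\alpha>1$, we can fix $\tau$ with $C^2\tau^{\alpha-1}(K+k)\le\frac12$ and take $\kappa=2k/\tau$.
\end{proof}

In $L_p$ the function $\Phi_r$ is quadratic near $0$ on the support of $r$ and of order $s$ outside it. This leads to the following condition.

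\begin{definition}
Let $X\subset L_p(\mu)$ with $p\ne2$. For $z\in M$ put
\[
 A_z=\{z=0\}\quad\text{if }p<2,\qquad A_z=\{z\neq0\}\quad\text{if }p>2.
\]
We call $(M_i)$ \emph{compatible at $z$} if restriction to $A_z$ commutes with the intersection, that is, if
\[
 \bigcap_{i=1}^k\ind_{A_z}M_i=\ind_{A_z}M .
\]
\end{definition}

\begin{lemma}\label{lem:comp}
Let $X$ be a closed subspace of $L_p(\mu)$ in which all $M_i$ have finite codimension. Let $z\in M$ and suppose that $\ind_{A_z}X\subset X$. Denote by $V^0$ the space of those $v\in V$ which annihilate $X'=(1-\ind_{A_z})X$. Then $(M_i)$ is compatible at $z$ if and only if $V^0=\sum_i(V_i\cap V^0)$.
\end{lemma}

\begin{proof}
We have $M_i+X'=\ind_{A_z}M_i\oplus X'$, and likewise for $M$. So compatibility means that $\bigcap_i(M_i+X')=M+X'$. All these spaces are closed and of finite codimension. The annihilators of the two sides are $\sum_i(V_i\cap V^0)$ and $V^0$.
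\end{proof}

In finite dimensions, compatibility at every point gives a constant which is uniform over all fibres. The proof sorts the coordinates into layers, a device familiar from weighted least squares problems, cf.~\cite{VY}.

\begin{proposition}\label{prop:layers}
Let $X=\ell_p^d$ with $p\ne2$. If $(M_i)$ is compatible at every $z\in M$, then it splits stably on $X$.
\end{proposition}

\begin{proof}
Assume the contrary. By homogeneity there are $z_m\in M$, $r_m=j_pz_m$ and $h_m\in V$ such that $\Phi_{r_m}(h_m)=1$, while $\sum_i\Phi_{r_m}(v_i)\ge m$ for every decomposition $h_m=\sum_iv_i$ with $v_i\in V_i$. Put
\[
 \omega_m(t)=(1+|r_m(t)|)^{(2-s)/2},\qquad t=1,\dots,d.
\]
Then $|r_m|+\omega_m\asymp1+|r_m|$, and so $(|r_m|+\omega_m)^{s-2}\omega_m^2\asymp1$. By~\eqref{eq:Lp}, a sequence $\Phi_{r_m}(u_m)$ is therefore bounded if and only if $|u_m(t)|\lesssim\omega_m(t)$ for all $t$.

Pass to a subsequence along which all ratios $\omega_m(t)/\omega_m(t')$ converge in $[0,\infty]$. We obtain a partition of $\{1,\dots,d\}$ into nonempty sets $I_1,\dots,I_N$ and numbers $b_m^l>0$ such that $\omega_m(t)\asymp b^l_m$ for $t\in I_l$ and $b_m^l/b_m^{l+1}\to0$. Let $V^l$ consist of the elements of $V$ supported in $B_l=I_l\cup\dots\cup I_N$, and put $V^{N+1}=\{0\}$. We claim that
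\begin{equation}\label{eq:layers}
 V^l=\sum_i(V_i\cap V^l),\qquad l=1,\dots,N.
\end{equation}
This is clear for $l=1$. For $l\ge2$, let $U$ be $B_l$ if $p>2$ and its complement if $p<2$. In both cases the definition of $\omega_m$ shows that $|z_m(t)|\to\infty$ for $t\in U$ and
\[
 \varepsilon_m:=\max_{t\notin U}|z_m(t)|=o\Big(\min_{t\in U}|z_m(t)|\Big).
\]
Using a linear right inverse of the restriction map on $M$, choose $z_m'\in M$ which agrees with $z_m$ outside $U$ and has $\|z'_m\|\lesssim\varepsilon_m$. For large $m$ the vector $z=z_m-z'_m\in M$ has support exactly $U$. Thus $A_z=B_l$, and \eqref{eq:layers} follows from Lemma~\ref{lem:comp}.

We now choose successively $h_m^l\in V^l$ with $\|h^l_m\|\lesssim b_m^l$ and $h_m-h_m^1-\dots-h_m^l\in V^{l+1}$. This is possible because the previous remainder lies in $V^l$ and is $O(b_m^l)$ on $I_l$, so we may apply a right inverse of the restriction of $V^l$ to $I_l$. By~\eqref{eq:layers} we can write $h_m^l=\sum_iv_{m,i}^l$ with $v^l_{m,i}\in V_i\cap V^l$ and $\|v_{m,i}^l\|\lesssim b_m^l$.

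The vectors $v_{m,i}=\sum_lv^l_{m,i}\in V_i$ add up to $h_m$. On $I_l$ only the first $l$ summands contribute, so $|v_{m,i}(t)|\lesssim\omega_m(t)$ for all $t$. Hence $\sum_i\Phi_{r_m}(v_{m,i})$ is bounded, a contradiction.
\end{proof}

The ranges $p<2$ and $p>2$ behave in opposite ways for generic subspaces.

\begin{example}\label{ex:generic}
Let $X=\ell_p^d$ and $m=\dim M$. Suppose that any $m$ coordinate functionals are linearly independent on $M$.

Let $p<2$. A nonzero $z\in M$ has fewer than $m$ zeros, so $\ind_{A_z}M=\ind_{A_z}X$. Since compatibility at $0$ is trivial, the family is compatible at every point.

Now let $p>2$, $k=2$, $m\ge2$ and $M_1+M_2=X$, and assume that the first basis vector $e$ lies in neither subspace. Some $z\in M$ vanishes exactly in the first coordinate. Write $e=u_1-u_2$ with $u_i\in M_i$. Then $u_1$ belongs to both spaces $M_i+\mathbb Re$. If it belonged to $M+\mathbb Re$, then $e\notin M_1$ would force $u_1\in M$ and hence $e\in M_2$. So the pair is not compatible at $z$.

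A generic pair of proper subspaces with $\dim M_1+\dim M_2\ge d+2$ satisfies all these assumptions.
\end{example}

\section{Convergence rates of iterated Bregman projections}

We fix an integer $\ell\ge k$ and allow more general orders than the cyclic one.

\begin{definition}
A \emph{control} is a sequence $(i_n)_{n\ge1}$ in $\{1,\dots,k\}$ in which any $\ell$ consecutive terms contain every index. An \emph{orbit} is a sequence $(x_n)_{n\ge0}$ with $x_n=\Pi_{M_{i_n}}x_{n-1}$ for some control.
\end{definition}

By Lemma~\ref{lem:dual}, an orbit is bounded, stays in one fibre and satisfies
\begin{equation}\label{eq:step}
 E(x_{n-1})-E(x_n)=D_p(x_n,x_{n-1}).
\end{equation}

\begin{lemma}\label{lem:sweep}
If $D_p$ is quasi-symmetric, there is a constant $C$, depending only on $\gamma$ and $\ell$, such that every orbit satisfies
\[
 \max_iD_p(M_i,x_n)\le C\,(E(x_n)-E(x_{n+\ell})).
\]
\end{lemma}

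\begin{proof}
Given $i$, choose $t\in\{1,\dots,\ell\}$ with $x_{n+t}\in M_i$. By Lemma~\ref{lem:qs}(iii),
\[
 D_p(M_i,x_n)\le D_p(x_{n+t},x_n)\lesssim\sum_{m=1}^{\ell}D_p(x_{n+m},x_{n+m-1}).
\]
The sum telescopes by~\eqref{eq:step}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $D_p$ be quasi-symmetric and let $M_1,\dots,M_k$ be closed subspaces of $X$. Let $\mathcal O$ be any set of orbits and let $S$ be the set of all their points. The following assertions are equivalent.
\begin{enumerate}[(i)]
\item The family $(M_i)$ is linear Bregman regular on $S$.
\item There is a $q\in(0,1)$ such that $E(x_{n+\ell})\le qE(x_n)$ for all orbits in $\mathcal O$ and all $n$.
\item There are $C>0$ and $q\in(0,1)$ such that $E(x_{n+m})\le Cq^mE(x_n)$ for all orbits in $\mathcal O$ and all $m,n$.
\item The family $(M_i)$ splits stably on $S$.
\end{enumerate}
In this case every orbit in $\mathcal O$ converges linearly to $z=\Pi_Mx_0$, and $j_px_n$ converges linearly to $j_pz$.
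\end{theorem}

\begin{proof}
Lemma~\ref{lem:sweep} shows that (i) implies (ii). As $E(x_n)$ is nonincreasing, (ii) implies (iii). Proposition~\ref{prop:split} shows that (iv) implies (i).

Assume (iii) and take an orbit in $\mathcal O$. Put $y_n=j_px_n$ and $r=j_pz$. Since $E(x_n)=D_p(z,x_n)=D_s(y_n,r)$, the last assertion of the theorem follows from Lemma~\ref{lem:qs}(v).

To prove (iv), fix $n$ and put $u_m=y_{n+m}-y_{n+m+1}$ for $m\ge0$. The series $\sum_mu_m$ converges absolutely to $y_n-r$. Let $J_i=\{m\ge0\colon i_{n+m+1}=i\}$ and $v_i=\sum_{m\in J_i}u_m$. Then $v_i\in V_i$ and $\sum_iv_i=y_n-r$. By Lemma~\ref{lem:qs}(iv) and~\eqref{eq:step},
\[
 \Phi_r(u_m)\lesssim D_s(y_{n+m},y_{n+m+1})+D_s(y_{n+m+1},r)=E(x_{n+m}).
\]
The numbers $\lambda_m=1/((m+1)(m+2))$ add up to $1$. Since $\Phi_r$ is continuous, convex and vanishes at $0$, Lemma~\ref{lem:qs}(i) gives
\[
 \sum_i\Phi_r(v_i)\le\sum_i\sum_{m\in J_i}\lambda_m\Phi_r(u_m/\lambda_m)\lesssim\Big(\sum_{m\ge0}\lambda_m^{1-\beta}q^m\Big)E(x_n).
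\]
The last series converges, and the constants depend only on $\gamma$, $C$ and $q$.
\end{proof}

\begin{remark}
The natural choices for $S$ are the whole space, one fibre, and one orbit. In the first two cases the theorem also shows that uniform linear convergence does not depend on the order of the projections.

For two subspaces in alternating order, the sufficiency of (i) needs no quasi-symmetry. Indeed, for $n\ge1$ the point $x_n$ lies in one of the subspaces, so $\max_iD_p(M_i,x_n)=E(x_n)-E(x_{n+1})$. A $\rho$-convex space is also $\max\{p,\rho\}$-convex, so Proposition~\ref{prop:facts}(v) applies. Thus Theorem~\ref{thm:BM} holds for every $p$, without smoothness of power type, and with~\eqref{eq:BM} assumed only along the orbit.
\end{remark}

For three subspaces, power type assumptions are not enough. The next example is inspired by M.~J.~D.~Powell's example~\cite{Powell} of cycling in coordinate descent.

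\begin{example}\label{ex:three}
There are a norm on $\mathbb R^3$, convex and smooth of power type, and three planes which are linear Bregman regular on the whole space for $p=2$, such that some cyclic orbit does not converge linearly.

\emph{The norm.} For $i=1,2,3$ let $u_i$ and $e_i$ be the unit vectors of the Euclidean plane $(\mathbb R^2,|\cdot|)$ with arguments $i\pi/3$ and $(2i-1)\pi/6$. With indices modulo $3$,
\[
 \langle u_i,e_i\rangle=|\langle u_{i-1},e_i\rangle|=\tfrac{\sqrt3}2,\qquad\langle u_{i+1},e_i\rangle=0,\qquad|\langle e_{i\pm1},e_i\rangle|=\tfrac12.
\]
Let $|g|_H=\max_i|\langle u_i,g\rangle|$. Its dual norm $|\cdot|_*$ satisfies $|\cdot|_*\ge|\cdot|$. Put $q_i(g)=\langle u_i,g\rangle^2+\langle e_i,g\rangle^4$, $\psi(0)=0$ and
\[
 \psi(g)=|g|^4+|g|^6\log\sum_{i=1}^3\exp\big(q_i(g)/|g|^6\big)\qquad(g\ne0).
\]
The function $(\varepsilon,q)\mapsto\varepsilon\log\sum_i\exp(q_i/\varepsilon)$ is convex, nondecreasing in each variable, and lies between $\max_iq_i$ and $\max_iq_i+\varepsilon\log3$. Hence $\psi-|\cdot|^4$ is even and convex, and $|g|_H^2\le\psi(g)\le|g|_H^2+O(|g|^4)$ near $0$. Moreover,
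\begin{equation}\label{eq:grad}
 \nabla\psi(g)=4|g|^2g+\sum_iw_i\nabla q_i(g)-6|g|^4g\sum_iw_i\log w_i,
\end{equation}
where the weights $w_i$ are proportional to $\exp(q_i(g)/|g|^6)$ and add up to $1$. On bounded sets the gradient is $O(|g|)$ and the Hessian is $O(|g|^{-4})$. Distinguishing whether or not $|g|\le2|g-g'|^{1/5}$, we obtain $|\nabla\psi(g)-\nabla\psi(g')|\lesssim|g-g'|^{1/5}$ there.

Let $X=\mathbb R\times\mathbb R^2$ have the unit ball $\{\Psi\le1\}$, where $\Psi(t,g)=t^2+\psi(g)$. For unit vectors $x,x'$ we have $1-\Psi(\frac{x+x'}2)\gtrsim\|x-x'\|^4$. As $\Psi$ is Lipschitz on the ball, $X$ is $4$-convex. On the unit sphere the derivative of the norm is $\nabla\Psi(x)/\langle\nabla\Psi(x),x\rangle$, which is H\"older continuous of order $1/5$. So $X$ is $6/5$-smooth.

\emph{Regularity.} Let $M_i=\mathbb R\times\mathbb Re_i$ and $z=(1,0)$. Then $M=\mathbb Rz$ and $r=j_2z=(1,0)$, and we may identify $V$ with $\mathbb R^2$ and $V_i$ with $e_i^\perp$. The dual norm of $(1,h)$ is the maximum of $\sqrt{1-\psi(g)}+\langle h,g\rangle$ over $\{\psi\le1\}$. The bounds for $\psi$ therefore give
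\[
 \Phi_r(h)=(\tfrac12+o(1))|h|_*^2\qquad(h\to0).
\]
For every $h$ there is an $i$ with $|\langle h,e_i\rangle|\le|h|/2$. The $|\cdot|_*$-distance from $h$ to $V_i$ is then $|\langle h,e_i\rangle|/|e_i|_H\le|h|_*/\sqrt3$. By Lemma~\ref{lem:dual} and homogeneity, $\max_iD_2(M_i,x)\ge E(x)/2$ for $x$ near $\pm z$. On the rest of the unit sphere, $E$ is bounded and $\max_iD_2(M_i,x)$ is bounded away from zero by Proposition~\ref{prop:facts}(v). Thus the family is linear Bregman regular on $X$.

\emph{A slow orbit.} For $l\ne i$ we have $q_i(\tau e_i)-q_l(\tau e_i)\ge\frac{15}{16}\tau^4$. So \eqref{eq:grad} gives $\nabla\psi(\tau e_i)=\sqrt3\,\tau u_i+O(\tau^3)$. Suppose that $x\in M_i$ and $j_2x=(1,h)$ with $h\ne0$. Then $x/\|x\|=(t,\tau e_i)$ and $h$ is a multiple of $\nabla\psi(\tau e_i)$. Therefore $h/|h|=\pm u_i+o(1)$ as $h\to0$.

Consider the cyclic orbit with $j_2x_n=(1,h_n)$ and $h_0=\varepsilon e_1$, where $\varepsilon>0$ is small. All $h_n$ are small, and $\langle h_n,e_i\rangle=\langle h_{n-1},e_i\rangle$ for $i=i_n$. Since $|\langle u_i,e_i\rangle|=|\langle u_{i-1},e_i\rangle|\ne0$, no $h_n$ vanishes, and $h_n\to0$ implies $|h_n|/|h_{n-1}|\to1$. As $|h_n|^2\lesssim E(x_n)\lesssim\|x_n-z\|^{6/5}$, the orbit does not converge linearly to $z$.
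\end{example}

We turn to the rate of individual orbits in $L_p(\mu)$, under the following assumption.
\begin{equation}\tag{F}\label{eq:F}
\begin{gathered}
 \text{Either $p<2$ and all $M_i$ have finite codimension,}\\
 \text{or $p>2$ and all $M_i$ have finite dimension.}
\end{gathered}
\end{equation}
Fix $z\in M$ and put $T=\{z\ne0\}$ and $Z=\{z=0\}$. If $p<2$, let $X=L_p(\mu)$. If $p>2$, let $X=\ind_TN\oplus\ind_ZN$ with $N=\sum_iM_i$. This space contains every orbit from its second term on, and passing to it changes neither Bregman distances nor Bregman projections. Duality mappings and annihilators now refer to $X$, so $V=\sum_iV_i$ is finite-dimensional in both cases.

The space $X$ is the $\ell_p$-sum of $\ind_TX$ and $\ind_ZX$. Writing $h=(h_T,h_Z)$ for the dual decomposition and $r=j_pz$, we have
\begin{equation}\label{eq:two}
 \Phi_r(h)=\Phi_r(h_T)+\tfrac1s\|h_Z\|^s .
\end{equation}
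On the space $\{h_T\colon h\in V\}$, the first summand is $C^2$ near $0$ and has a positive definite Hessian at $0$. For $p<2$ this follows by differentiating under the integral, the Hessian being $(s-1)\int|r|^{s-2}h_T^2$. For $p>2$ the same computation applies to $\frac1p\|\cdot\|^p$ on $\ind_TX$ at $z$. So $j_p$ is a local $C^1$-diffeomorphism there, and the claim follows from the inverse function theorem.

Put
\[
 \sigma=\min\{s,2\},\qquad\rho=\max\{s,2\},\qquad\nu=\frac{\rho-1}{\sigma-1}=\max\{p,s\}-1>1.
\]
On $V$, write \eqref{eq:two} as $\Phi_r=F+G$, where $F$ is the summand of order $\sigma$ and $G$ the one of order $\rho$. Thus $G$ is the summand belonging to $A_z$. As $\lambda\downarrow0$,
\begin{equation}\label{eq:blow}
 \lambda^{-\sigma}F(\lambda\,\cdot)\to F_0=a^\sigma,\qquad\lambda^{-\rho}G(\lambda\,\cdot)\to G_0=b^\rho
\end{equation}
together with the first derivatives, uniformly on bounded sets. Here $a$ and $b$ are seminorms, equivalent to the norms of the respective components, and $|h|:=a(h)+b(h)$ is a norm on $V$.

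The kernel of $a$ is the space $V^0$ of Lemma~\ref{lem:comp}, and $F$ is constant on its cosets. The function $F_0$ is strictly convex on $V/V^0$, and $G_0$ is strictly convex on $V^0$. On bounded sets,
\begin{equation}\label{eq:sizes}
 F\asymp a^\sigma,\qquad G\asymp b^\rho,\qquad\|G'(h)\|\lesssim|h|^{\rho-1},\qquad\Phi_r(h)\asymp a(h)^\sigma+|h|^\rho .
\end{equation}
Finally, let $W=\sum_i(V_i\cap V^0)$ and let $\delta(h)$ be the $|\cdot|$-distance from $h$ to $W$. Then $a(h)\le\delta(h)\le|h|$.

For an orbit in the fibre of $z$ put $h_n=j_px_n-r$. By Lemma~\ref{lem:dual}, $h_n$ minimises $F+G$ on $h_{n-1}+V_{i_n}$. In particular, all $h_n$ are small if $h_0$ is small.

\begin{lemma}\label{lem:local}
There are $\varepsilon,C>0$ and $\theta\in(0,1)$ such that every orbit in the fibre of $z$ with $|h_0|\le\varepsilon$ satisfies
\begin{enumerate}[(i)]
\item $|h_t|\le C|h_0|$ and $a(h_t)\le C(a(h_0)+|h_0|^\nu)$ for $0\le t\le\ell$,
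\item $|\delta(h_\ell)-\delta(h_0)|\le C(a(h_0)+|h_0|^\nu)$,
\item $a(h_\ell)\le\theta a(h_0)+C|h_0|^\nu$,
\item $|h_\ell|\le\theta|h_0|+C\delta(h_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i=i_1$. As $a$ is a norm on $V_i/(V_i\cap V^0)$, we can write $h_1-h_0=v+w$ with $v\in V_i$, $w\in V_i\cap V^0$ and $|v|\lesssim a(h_0)+a(h_1)$. We have $F(h_1-v)=F(h_0)$ and $F'(h_1)v=-G'(h_1)v$. By convexity,
\[
 F(h_1)\le F(h_0)-G'(h_1)v\lesssim a(h_0)^\sigma+|h_1|^{\rho-1}(a(h_0)+a(h_1)).
\]
It follows that $a(h_1)\lesssim a(h_0)+|h_1|^\nu$. Since $F(h_1)=F(h_0+v)$, minimality also gives $G(h_1)\le G(h_0+v)$, and so $b(h_1)\lesssim|h_0|+a(h_1)$. Together these estimates yield $|h_1|\lesssim|h_0|+|h_1|^\nu$. For small $\varepsilon$ the last term can be absorbed. This proves (i) for $t=1$, and iteration proves it for $t\le\ell$. Assertion (ii) follows from (i) and the inequality $\delta(h_1-h_0)\le|v|$, applied to each step.

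Suppose that (iii) fails for all choices of the constants. Then there is a sequence of orbits, indexed by $m$, with $h_0\to0$ and
\[
 a(h_\ell)>(1-\tfrac1m)a(h_0)+m|h_0|^\nu.
\]
By (i), the number $\lambda=a(h_0)$ is positive for large $m$, and $|h_0|^\nu=o(\lambda)$. Along a subsequence, the indices $i_1,\dots,i_\ell$ are fixed and the classes of $h_t/\lambda$ converge to some $u_t\in V/V^0$. Moreover, $a(u_0)=1\le a(u_\ell)$. For $v\in V_{i_t}$ we have
\[
 F'(h_t)v=-G'(h_t)v=O(|h_0|^{\rho-1})=o(\lambda^{\sigma-1}),
\]
so $F_0'(u_t)v=0$ by~\eqref{eq:blow}. Thus $u_t$ minimises $F_0$ on the image of $u_{t-1}+V_{i_t}$ in $V/V^0$. Strict convexity and $F_0(u_\ell)\ge F_0(u_0)$ force $u_0=\dots=u_\ell$. Since every index occurs, $F_0'(u_0)$ vanishes on $\sum_iV_i=V$. This contradicts $F_0'(u_0)u_0=\sigma$.

If (iv) fails, we find in the same way orbits with $\lambda=|h_0|\to0$ and
\[
 |h_\ell|>(1-\tfrac1m)|h_0|+m\delta(h_0).
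\]
By (i), $\delta(h_0)=o(\lambda)$ and $a(h_t)=o(\lambda)$. Along a subsequence with fixed indices, $h_t/\lambda\to u_t\in V^0$, where $u_0\in W$, $b(u_0)=1\le b(u_\ell)$ and $u_t-u_{t-1}\in V_{i_t}\cap V^0$. For $v\in V_{i_t}\cap V^0$ we have $G'(h_t)v=0$, and hence $G_0'(u_t)v=0$. As before, all $u_t$ coincide and $G_0'(u_0)$ vanishes on $W$. This contradicts $G_0'(u_0)u_0=\rho$.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $M_1,\dots,M_k$ be closed subspaces of $L_p(\mu)$ satisfying~\eqref{eq:F}, and let $z\in M$. For every orbit in the fibre of $z$, either $x_n\to z$ and $j_px_n\to j_pz$ linearly, or
\begin{equation}\label{eq:slow}
 \|x_n-z\|_{L_p}\asymp n^{-1/|p-2|}\qquad\text{and}\qquad\|j_px_n-j_pz\|_{L_s}\asymp n^{-1/(\max\{p,s\}-2)} .
\end{equation}
If $(M_i)$ is compatible at $z$, only the first case occurs. Otherwise there is a point in the fibre of $z$ whose orbit satisfies~\eqref{eq:slow} for every control.
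\end{theorem}

\begin{proof}
We work in the space $X$ introduced above. Implicit constants may depend on the orbit.

We begin with an upper bound, using the standard argument of~\cite{Park,TaiXu}. The space $X^*$ is $\sigma$-smooth, being either $L_s$ with $s>2$ or the dual of a $p$-convex space. So $\Phi_y(v)\lesssim\|v\|^\sigma$ on bounded sets. Let $g_n$ be the norm of $x_n$ as a functional on $V$. Some $V_i$ contains a unit vector $v$ with $\langle v,x_n\rangle\gtrsim g_n$. Applying Lemma~\ref{lem:dual}(iii) to a small multiple of $g_n^{1/(\sigma-1)}v$, we get
\[
 \max_iD_p(M_i,x_n)\gtrsim g_n^{\sigma/(\sigma-1)}.
\]
On the other hand, $E(x_n)\lesssim g_n|h_n|\lesssim g_nE(x_n)^{1/\rho}$. By Lemma~\ref{lem:sweep},
\[
 E(x_n)-E(x_{n+\ell})\gtrsim E(x_n)^{\frac{\sigma(\rho-1)}{\rho(\sigma-1)}}=E(x_n)^{1+(\nu-1)/\rho}.
\]
Unless the orbit reaches $z$, the quantity $E(x_n)^{-(\nu-1)/\rho}$ therefore grows by at least a fixed amount every $\ell$ steps. Consequently
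\begin{equation}\label{eq:upper}
 |h_n|\lesssim n^{-1/(\nu-1)}.
\end{equation}
After discarding finitely many terms we may assume that all $h_n$ are as small as required below.

Let $C$ and $\theta$ be as in Lemma~\ref{lem:local}. Fix $\theta_1\in(\theta,1)$ and $L\ge1$ with $C\le L(\theta_1-\theta)$, and put
\[
 c_n=a(h_{n\ell})+L|h_{n\ell}|^\nu,\qquad d_n=\delta(h_{n\ell}).
\]
Assertion (iv) of the lemma and the convexity of $t\mapsto t^\nu$ give $|h_{(n+1)\ell}|^\nu\le\theta|h_{n\ell}|^\nu+C'd_n^\nu$. Together with (ii) and (iii), this yields a constant $C_1$, independent of the orbit, such that
\begin{equation}\label{eq:system}
 c_{n+1}\le\theta_1c_n+C_1d_n^\nu,\qquad|d_{n+1}-d_n|\le Cc_n .
\end{equation}
Fix $\eta\in(0,1/C)$ with $\theta_1<(1-C\eta)^\nu$. If some $c_n$ vanishes, the orbit reaches $z$. Otherwise there are two cases.

\emph{Case 1: $c_n>\eta d_n$ for all $n$.} Write $h=h_{n\ell}$ as $w+h'$ with $w\in W$ and $|h'|=d_n$. Using fixed linear maps, decompose $w$ along the spaces $V_i\cap V^0$ and $h'$ along the spaces $V_i$. This gives $h=\sum_iv_i$ with $v_i\in V_i$, $|v_i|\lesssim|h|$ and $a(v_i)\lesssim d_n\lesssim a(h)+|h|^\nu$. Since $\nu\sigma\ge\rho$, we obtain from~\eqref{eq:sizes} that
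\[
 \Phi_r(v_i)\lesssim a(h)^\sigma+|h|^\rho\lesssim\Phi_r(h).
\]
So the family splits stably on $\{x_{n\ell}\colon n\ge0\}$. By Proposition~\ref{prop:split} and Lemma~\ref{lem:sweep}, $E(x_n)$ decays geometrically. Lemma~\ref{lem:qs}(v), applied in $L_p$ and $L_s$, gives linear convergence.

\emph{Case 2: $c_n\le\eta d_n$ for some $n$.} Then $d_{n+1}\ge(1-C\eta)d_n>0$. As $d_n$ is small and $\theta_1<1-C\eta$, we also have
\[
 c_{n+1}\le(\theta_1\eta+C_1d_n^{\nu-1})d_n\le\eta(1-C\eta)d_n\le\eta d_{n+1}.
\]
Hence the inequality persists for all later $n$, and for these
\[
 \frac{c_{n+1}}{d_{n+1}^\nu}\le(1-C\eta)^{-\nu}\Big(\theta_1\frac{c_n}{d_n^\nu}+C_1\Big).
\]
By the choice of $\eta$ it follows that $c_n\lesssim d_n^\nu$. Now \eqref{eq:system} gives $d_{n+1}\ge d_n-C''d_n^\nu$. The increments of $d_n^{1-\nu}$ are thus bounded above, so $d_n\gtrsim n^{-1/(\nu-1)}$. Combining this with~\eqref{eq:upper}, and using Lemma~\ref{lem:local}(i) between multiples of $\ell$, we find for large $n$ that
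\[
 a(h_n)\lesssim n^{-\nu/(\nu-1)},\qquad b(h_n)\asymp|h_n|\asymp n^{-1/(\nu-1)}.
\]

We translate these estimates to $x_n-z=j_s(r+h_n)-j_sr$, whose part on $Z$ has norm $\|(h_n)_Z\|^{s-1}$. Recall that $j_q$ is Lipschitz on bounded subsets of $L_q$ for $q>2$.

If $p<2$, then $\nu=s-1$ and $\nu/(\nu-1)=1/(2-p)$. The part on $Z$ has norm $\asymp b(h_n)^\nu$ and the part on $T$ has norm $\lesssim a(h_n)$. This proves~\eqref{eq:slow}.

If $p>2$, then $\nu=p-1=1/(s-1)$. The part on $T$ has norm $\asymp b(h_n)$, because $j_p$ is a local diffeomorphism on $\ind_TX$. The part on $Z$ has norm $\asymp a(h_n)^{1/\nu}$. This proves the first half of~\eqref{eq:slow}. The second half follows from $|h_n|\lesssim\|j_px_n-j_pz\|_{L_s}\lesssim\|x_n-z\|$, where $j_p$ is now the duality mapping of $L_p$.

It remains to decide when Case~2 occurs. By Lemma~\ref{lem:comp}, compatibility at $z$ means $W=V^0$. If this holds, then $\delta\lesssim a$, and Case~2 would give $d_n\lesssim c_n\lesssim d_n^\nu$ with $0<d_n\to0$. This is impossible. If $W\ne V^0$, take $u\in V^0\setminus W$ and $h_0=\lambda u$. For small $\lambda>0$ no terms have to be discarded, and
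\[
 0<c_0=L\lambda^\nu|u|^\nu\le\eta\lambda\delta(u)=\eta d_0.
\]
So the argument of Case~2 applies, whatever the control.
\end{proof}

In $\ell_p^d$ the hypothesis of Theorem~\ref{thm:BM} thus turns out to be equivalent to its conclusion, with no uniformity required.

\begin{corollary}\label{cor:finite}
Let $M_1,\dots,M_k$ be subspaces of $\ell_p^d$, $p\ne2$, and fix a control. The following assertions are equivalent.
\begin{enumerate}[(i)]
\item The family is linear Bregman regular on $\ell_p^d$.
\item For every $x_0$, the orbit converges linearly to $\Pi_Mx_0$.
\item For every $x_0$, we have $\|x_n-\Pi_Mx_0\|=o(n^{-1/|p-2|})$.
\item The family is compatible at every $z\in M$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} shows that (i) implies (ii), which clearly implies (iii). By Theorem~\ref{thm:dichotomy}, (iii) implies (iv). Propositions~\ref{prop:layers} and~\ref{prop:split} lead from (iv) back to (i).
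\end{proof}

Condition (iv) consists of at most $2^d$ equalities of dimensions, and it depends on $p$ only through the sign of $p-2$. The generic pairs of Example~\ref{ex:generic} are linear Bregman regular for all $p<2$ and have slow orbits for all $p>2$.

\section{Convergence rates of the alternating algorithm}

Let $Y$ be uniformly convex and uniformly smooth, let $V_1,\dots,V_k\subset Y$ be closed subspaces, and let $V$ be the closure of their sum. We consider
\begin{equation}\label{eq:alt}
 y_n=(I-P_{V_{i_n}})y_{n-1},\qquad r=(I-P_V)y_0 .
\end{equation}
As in Section~5 of~\cite{BM}, we put $X=Y^*$ and $M_i=V_i^\perp$. By Lemma~\ref{lem:dual}, the points $x_n=j_sy_n$ form an orbit in the fibre of $j_sr$, and for $y\in r+V$,
\begin{equation}\label{eq:dictionary}
 sE(j_sy)=\|y\|^s-\|r\|^s,\qquad sD_p(M_i,j_sy)=\|y\|^s-d(y,V_i)^s .
\end{equation}

Given $r$ with $P_Vr=0$, we say that the algorithm is \emph{uniformly linear at $r$} if there are $C>0$ and $q\in(0,1)$ such that, for the cyclic control,
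\[
 \|y_n\|^s-\|r\|^s\le Cq^n(\|y_0\|^s-\|r\|^s)\qquad(y_0\in r+V,\ n\ge0).
\]

\begin{corollary}\label{cor:alt}
Let the Bregman distance $D_s$ of $Y$ be quasi-symmetric and let $P_Vr=0$. The following assertions are equivalent.
\begin{enumerate}[(i)]
\item The algorithm is uniformly linear at $r$.
\item There is a $\kappa\ge1$ such that $\min_id(y,V_i)^s\le(1-\frac1\kappa)\|y\|^s+\frac1\kappa\|r\|^s$ for all $y\in r+V$.
\item There is a $K$ such that every $h\in V$ is a sum of elements $v_i\in V_i$ with $\sum_i\Phi_r(v_i)\le K\Phi_r(h)$.
\end{enumerate}
In this case $y_n\to r$ linearly for every $y_0\in r+V$ and every control.
\end{corollary}

\begin{proof}
By~\eqref{eq:dictionary}, assertions (ii) and (iii) say that $(M_i)$ is linear Bregman regular, respectively splits stably, on the fibre of $j_sr$. Assertion (i) is equivalent to Theorem~\ref{thm:main}(iii) for the cyclic orbits in this fibre, since $E$ is nonincreasing and such an orbit can be restarted at any multiple of $k$. All claims now follow from Theorem~\ref{thm:main}.
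\end{proof}

In the same way, Theorem~\ref{thm:dichotomy} and Lemma~\ref{lem:comp} give the rate of each individual sequence.

\begin{corollary}\label{cor:altrate}
Let $Y=L_s(\mu)$. Assume that $s>2$ and all $V_i$ have finite dimension, or that $s<2$ and all $V_i$ have finite codimension. Then every sequence~\eqref{eq:alt} either converges linearly to $r$ or satisfies
\[
 \|y_n-r\|\asymp\begin{cases}n^{-1/(s-2)}&\text{if }s>2,\\ n^{-(s-1)/(2-s)}&\text{if }s<2.\end{cases}
\]
For a given control, all sequences starting in $r+V$ converge linearly if and only if $(V_i^\perp)$ is compatible at $j_sr$. For $s>2$ this means that every $h\in V$ which vanishes on $\{r\ne0\}$ is a sum of elements of the $V_i$ which vanish on $\{r\neq0\}$.
\end{corollary}

For $s>2$, Corollary~\ref{cor:alt} also gives an explicit criterion for infinite-dimensional subspaces, in the form of an angle condition. On $L_s(\mu)$ consider the semi-inner product $(u,v)_r=\int|r|^{s-2}uv\,\mathrm d\mu$. By H\"older's inequality, its seminorm satisfies $|u|_r\lesssim\|u\|$. The cosine of the corresponding Friedrichs angle is
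\[
 c_r=\sup\big\{|(v_1,v_2)_r|\colon v_i\in V_i,\ |v_i|_r\le1,\ (v_i,u)_r=0\text{ for all }u\in V_1\cap V_2\big\}.
\]

\begin{proposition}
Let $s>2$, let $V_1,V_2\subset L_s(\mu)$ be closed subspaces with finite-dimensional intersection, and let $P_Vr=0$. The algorithm is uniformly linear at $r$ if and only if $V_1+V_2$ is closed and $c_r<1$.
\end{proposition}

\begin{proof}
By~\eqref{eq:Lp} we have $\Phi_r(h)\asymp|h|_r^2+\|h\|^s$. Choose a complement in $V_1\cap V_2$ of the null space of $|\cdot|_r$, and let $Q$ be the $(\cdot,\cdot)_r$-orthogonal projection onto it. As this complement is finite-dimensional, $Q$ is bounded on $L_s$.

Let $h=v_1+v_2$ with $v_i\in V_i$ and put $v_i'=v_i-Qv_i$. Then $|h|_r^2=|v_1'+v_2'|_r^2+|Qh|_r^2$, and $|v_1'|_r$ is the least seminorm of the first component among all decompositions of $h$. Minimising over the multiples of $v_2'$, we see that $c_r<1$ is equivalent to
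\begin{equation}\label{eq:angle}
 |v_1'|_r\lesssim|v_1+v_2|_r\qquad(v_1\in V_1,\ v_2\in V_2).
\end{equation}

If Corollary~\ref{cor:alt}(iii) holds, then $V_1+V_2=V$ is closed. Applying this assertion to $\lambda h$ gives $|v_1'|_r^2\lesssim|h|_r^2+\lambda^{s-2}\|h\|^s$, and $\lambda\to0$ yields~\eqref{eq:angle}.

Conversely, let the sum be closed and assume~\eqref{eq:angle}. By the open mapping theorem we can choose $v_1$ with $\|v_1\|\lesssim\|h\|$. Both components of $h=v_1'+(h-v_1')$ are then bounded by a multiple of $h$ in $\|\cdot\|$ and in $|\cdot|_r$. This gives Corollary~\ref{cor:alt}(iii).
\end{proof}

The proposition applies, for instance, to the approximation of a function on a product of two probability spaces by sums of functions of one variable. There the sum is closed and the intersection consists of the constants. For $r\ne0$, the number $c_r$ is the maximal correlation of the two coordinates under the normalised measure $|r|^{s-2}\mathrm d\mu$.

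Our last example compares the local criteria with the global hypothesis of Proposition~5.4 in~\cite{BM}. By homogeneity, that hypothesis is Corollary~\ref{cor:alt}(ii) with one constant $\kappa$ for all $r$.

\begin{example}
Let $V_1,V_2\subset L_s[0,1]$, $s\ne2$, be finite-dimensional with $V_1\cap V_2=\{0\}$. We claim that the global hypothesis forces $v_1v_2=0$ almost everywhere for all $v_1\in V_1$ and $v_2\in V_2$.

Let $f_1,\dots,f_m$ be a basis of $V$ and put $f=1+\sum_l|f_l|$. For a measurable set $B$ and $t>0$, put $w=f^{s-2}(1+t\ind_B)$ and $g=w^{1/(s-2)}\in L_s$. By Lyapunov's convexity theorem there is a function $\chi$ with values $\pm1$ such that $\int\chi g^{s-1}f_l=0$ for all $l$. Thus $r=\chi g$ satisfies $P_Vr=0$.

Decompositions are unique here, so Theorem~\ref{thm:main} gives a constant $K$, independent of $r$, with $\Phi_r(\lambda v_1)\le K\Phi_r(\lambda(v_1+v_2))$ for all $\lambda$. The functions $v_i/g$ are bounded. Dividing by $\lambda^2$ and letting $\lambda\to0$, we obtain
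\[
 \int wv_1^2\le K\int w(v_1+v_2)^2 .
\]
Letting $t\to\infty$ and varying $B$ gives $v_1^2\le K(v_1+v_2)^2$ almost everywhere. Applying this to all rational multiples of $v_2$ proves the claim.

In particular, the global hypothesis fails whenever $V_1$ and $V_2$ are nonzero spaces of polynomials. On the other hand, no nonzero polynomial vanishes on a set of positive measure. So for $s>2$ the condition in Corollary~\ref{cor:altrate} holds at every $r\ne0$, and it is trivial at $r=0$. The alternating algorithm therefore converges linearly from every starting point.
\end{example}

\end{document}
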